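# The Price of Choosing the Simplex Map per Input in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by averaging its outputs under Gaussian noise. The LVM-RS procedure of Delattre et al. (2024) enlarges the certified radius by choosing, for each input, the map that turns logits into probabilities: hardmax, or softmax or sparsemax at some temperature. The radius is valid while this map stays fixed, but the procedure chooses again when it receives a perturbed input. How robust is the classifier that it then implements? With $c$ classes and noise level $\sigma$, we show that its true radius is at least the reported one minus $\sigma\kappa_c$, where
$$\kappa_c=\tfrac12\left[\Phi^{-1}\!\left(\tfrac13+\tfrac2{3c}\right)-\Phi^{-1}\!\left(\tfrac2{3c}\right)\right].$$
This constant is optimal for every $c$. It is about $0.62$ for ten classes and $1.39$ for a thousand. We then characterize the margin-based certificates that need no correction. Under two mild regularity conditions, they are exactly those dominated by a pairwise majority vote on the logits. This yields the largest such certificate that can be computed from the Lipschitz constant, the variance and the mean of the margin.

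## 1 Introduction

A certified radius guarantees that no smaller perturbation changes a prediction. It can be obtained from a Lipschitz constant and a margin (Tsuzuku et al., 2018), or by randomized smoothing (RS) (Cohen et al., 2019). Delattre et al. (2024) connect the two approaches through the *simplex map*, which converts logits into a probability vector. A sharp map gives large margins, while a flat map gives a small Lipschitz constant and a small Monte-Carlo variance. Their *Lipschitz-Variance-Margin Randomized Smoothing* (LVM-RS) procedure tries many maps at each input and keeps the one with the largest radius.

Their appendix specifies that the guarantee concerns the smoothed classifier selected at the input $x$. A deployed system sees only the perturbed input $x'$, where it may select another map. All the maps rank the classes of a logit vector in the same order, so one might expect this to be harmless. Their averages under noise can nevertheless favor different classes, each with a substantial radius.

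In this work, we determine what the choice costs and how to avoid the cost. Our contributions are the following:

- We prove that LVM-RS overstates its own robustness by at most $\sigma\kappa_c$, in any dimension and for any grid of temperatures. We also construct Lipschitz models on which it reports almost $\sigma\kappa_c$ or more at *every* input, although its prediction is not constant, see Section 3.1.
- We characterize the margin certificates that remain valid however the map is chosen. They all certify one classifier, which uses no simplex map, see Section 3.2.
- We compute the largest such certificate based on the Lipschitz constant, the variance and the margin, see Section 3.3. We give a finite-sample procedure for the same classifier, see Section 3.4.

## 2 Background & Related Work

### 2.1 Notation

The subclassifier $f:\mathbb R^d\to\mathbb R^c$ is measurable, with $c\ge2$. We write $\delta\sim\mathcal N(0,\sigma^2I)$ for the noise, $N$ for a standard normal variable and $\Phi$ for its distribution function. Balls are open and Euclidean. The value $\infty$ for a Lipschitz bound means that no regularity is assumed.

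A measurable simplex map $s:\mathbb R^c\to\Delta^{c-1}$ is *order-preserving* if $z_i\ge z_j$ implies $s_i(z)\ge s_j(z)$. The family $\mathcal S_{\rm LVM}$ consists of the following order-preserving maps:

- hardmax, with ties shared equally;
- $\mathrm{softmax}(z/t)$ for $t>0$;
- $\mathrm{sparsemax}(z/t)$ for $t>0$, where sparsemax is the Euclidean projection onto $\Delta^{c-1}$ (Martins & Astudillo, 2016).

The projection onto the simplex of mass $r$, divided by $r$, is sparsemax at temperature $r$, so it is also covered.

For $p\in\Delta^{c-1}$, a map $s$ and a class $k$, let
$$\rho_k(p)=\tfrac12\Big(\Phi^{-1}(p_k)-\max_{j\ne k}\Phi^{-1}(p_j)\Big),\qquad R^s_k(x)=\sigma\rho_k\big(\mathbb E[s(f(x+\delta))]\big).$$
When $R^s_k(x)$ is positive, it is the usual RS radius for the fixed map $s$, called $R_2$ by Delattre et al. (2024).

### 2.2 Randomized Smoothing and Lipschitz Continuity

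We rely on two known results.

**Proposition 1** (Cohen et al., 2019; Salman et al., 2019). *For measurable $h:\mathbb R^d\to[0,1]$, the function $x\mapsto\sigma\Phi^{-1}(\mathbb E[h(x+\delta)])$ is $1$-Lipschitz, or identically $\pm\infty$.*

**Proposition 2** (Gaussian isoperimetry; Borell, 1975). *If $\mathbb P(\delta\in A)\ge\Phi(u/\sigma)$, then the open $\epsilon$-neighborhood of $A$ has probability at least $\Phi((u+\epsilon)/\sigma)$.*

Several works sharpen RS with more information on the base model. Kumar et al. (2020) use the distribution of the scores, and Delattre et al. (2025) use the Lipschitz constant. Zhang & Frank (2026) use the variance and the gradient in regression. Voráček (2024) and Liang (2025) improve the statistical estimation. These guarantees concern a fixed base function.

### 2.3 Input-Dependent Smoothing

Súkeník et al. (2022) show that the standard certificate fails when the *noise level* depends on the input, and that the correction suffers from the curse of dimensionality. Theirs is the closest earlier analysis. Alfarra et al. (2022) restore validity by storing past certificates, and Lyu et al. (2024) treat multi-step defenses by composition in differential privacy. Cullen et al. (2024) take the largest of several radius formulas at each input, which is valid whenever the formulas certify the same classifier. We know of no earlier guarantee for a classifier that selects its simplex map anew at each input.

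### 2.4 Margins and Voting Rules

A noisy logit vector can be seen as a voter, and a simplex map as a way of filling in a sincere ballot. It is classical that the same voters can elect different winners with different sincere ballots (Saari & Van Newenhizen, 1988), and that pairwise comparisons avoid this ambiguity. In RS, Rosenfeld et al. (2020) use a pairwise rule against label flipping. The pairwise rule below amounts to median smoothing (Chiang et al., 2020) of logit differences. Our contribution is to show that validity under adaptive maps forces this rule.

## 3 The Lipschitz-Variance-Margin Tradeoff with Adaptive Maps

We first analyze LVM-RS itself, and then look for certificates that survive any selection rule. All proofs are in the appendix.

### 3.1 The Exact Price of Selecting the Map

Fix a finite family $\mathcal S\subset\mathcal S_{\rm LVM}$, and let
$$R_{\mathcal S}(x)=\max_{s\in\mathcal S,\ k}R^s_k(x).$$
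Let $F_{\mathcal S}(x)$ be the class of a maximizing pair, with ties broken arbitrarily. These are the radius and the prediction of LVM-RS when expectations are exact, as in the usual definition of a smoothed classifier.

**Theorem 1.** *Let $c\ge2$ and $d\ge1$.*

*(i) For every $f$, $x$ and $s\in\mathcal S$ with $R^s_k(x)>\sigma\kappa_c$, we have $F_{\mathcal S}=k$ on the ball of radius $R^s_k(x)-\sigma\kappa_c$ around $x$.*

*(ii) Suppose that $\mathcal S$ contains hardmax and at least one other map. For every $\epsilon>0$, there is a Lipschitz $f$ such that $F_{\mathcal S}$ is not constant and*
$$R_{\mathcal S}(x)\ge\sigma\kappa_c-\epsilon\quad\text{for all }x\in\mathbb R^d.$$

Part (i) holds for any map in the family, including one picked on a pilot sample. Subtracting $\sigma\kappa_c$ from a lower confidence bound on its radius therefore certifies $F_{\mathcal S}$ at the same risk.

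In part (ii), the true radius is zero on the decision boundary, so no smaller constant can be subtracted. The price does not depend on the dimension or on the number of temperatures. It does grow with the number of classes, as $\kappa_c\sim\sqrt{(\log c)/2}$.

The fraction $\frac13$ comes from a pointwise inequality. If $D$ is the margin of class 1 over class 2 under a sharp map, and $D'$ is the opposite margin under a flatter map, then $D+2D'\le1$. Their means cannot both exceed $\frac13$. This inequality can fail between a softmax and a sparsemax, and much of the proof shows that such pairs still obey the same bound on the radius.

### 3.2 Certificates That Need No Correction

The *margin* of class $k$ over class $j$ is the function $D^s_{kj}=s_k\circ f-s_j\circ f$. We consider certificates that may use its whole law under noise, together with a Lipschitz bound.

A pair $(\nu,\Lambda)$, with $\Lambda\in(0,\infty]$, is *admissible* if $\nu$ is the law of $D(\delta)$ for some $\Lambda$-Lipschitz $D:\mathbb R^d\to[-1,1]$, in some dimension $d$. We write $\nu_+$ for the law of $\max(D(\delta),0)$. A *margin certificate* is a function $\psi(\nu,\Lambda)\in[0,\infty]$ on admissible pairs that satisfies two conditions:

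1. It is lower semicontinuous in $\nu$ for weak convergence.
2. Turning lost comparisons into ties does not reduce it: $\psi(\nu_+,\Lambda)\ge\psi(\nu,\Lambda)$.

Given a map $s$, the certificate issues to class $k$ the ball around $x$ of radius $\min_{j\ne k}\psi(\nu_j,\Lambda_j)$. Here $\nu_j$ is the law of $D^s_{kj}(x+\delta)$, and $\Lambda_j$ is any Lipschitz bound for $D^s_{kj}$.

We call $\psi$ *sound* if, for all $c$, $d$ and $f$, balls issued to different classes are disjoint, whichever maps of $\mathcal S_{\rm LVM}$ are used. Equivalently, some classifier honors all of the issued balls.

The *pairwise majority classifier* $F_{\rm maj}$ predicts a class that maximizes
$$R^{\rm maj}_k(x)=\sigma\min_{j\ne k}\Phi^{-1}\Big(\mathbb P\big(f_k(x+\delta)>f_j(x+\delta)\big)\Big).$$
At most one class has a positive value. By Proposition 1, $F_{\rm maj}=k$ on the ball of radius $R^{\rm maj}_k(x)$ around $x$.

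**Theorem 2.** *For a margin certificate $\psi$, the following are equivalent.*

*(a) $\psi$ is sound.*

*(b) $\psi(\nu,\Lambda)\le\big[\sigma\Phi^{-1}\big(\nu((0,1])\big)\big]_+$ for every admissible pair.*

*(c) For every order-preserving map, $F_{\rm maj}=k$ on every ball issued to class $k$.*

Soundness does not mention any particular classifier, yet it implies that $F_{\rm maj}$ honors every ball. With exact expectations, tuning the map under a sound margin certificate never gives more than counting pairwise votes.

The proof of necessity uses one softmax, one sparsemax and very many classes. It thus relies on the formula $\psi$ not depending on $c$, which is true of the standard radii. If all order-preserving maps are allowed, necessity holds for each fixed $c$ (Remark 1).

### 3.3 The Optimal Lipschitz-Variance-Margin Certificate

For $u\ge0$ and $b\in[0,1]$, consider the clipped ramp
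$$Y_{u,b}=\min\{b,\ \Lambda(u+\sigma N)_+\},$$
with $\infty\cdot0=0$. With the convention $\inf\emptyset=\infty$, define
$$R_\star(M,V,\Lambda)=\inf\big\{u\ge0:\ \exists\, b\in[0,1],\ \mathbb E[Y_{u,b}]\ge M,\ \mathbb V[Y_{u,b}]\le V\big\}.$$

**Theorem 3.** *Applied to the mean $M$ and the variance $V$ of $\nu$, the function $R_\star$ is a sound margin certificate. It is the largest sound margin certificate that is a function of $(M,V,\Lambda)$, nondecreasing in $M$ and nonincreasing in $V$.*

**Corollary 1.** *For $0<M\le1$,*
$$R_\star(M,V,\infty)=\sigma\left[\Phi^{-1}\left(\max\left\{M,\frac{M^2}{M^2+V}\right\}\right)\right]_+,$$
*and for every $\tau\in[0,M)$,*
$$R_\star(M,V,\Lambda)\ge\frac\tau\Lambda+\sigma\Phi^{-1}\left(\frac{(M-\tau)^2}{(M-\tau)^2+V}\right).$$

From the mean margin alone, the best sound radius is therefore $\sigma[\Phi^{-1}(p_1-p_2)]_+$, where $p_1$ and $p_2$ are the two largest smoothed probabilities. A low variance enlarges the radius even when expectations are exact, whereas in LVM-RS it only shortens a confidence interval.

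The Gaussian Poincaré inequality allows $V=\sigma^2\Lambda^2$, which gives $R_\star\ge M/\Lambda-\sigma$. The Lipschitz-margin radius $M/\Lambda$ is thus recovered as $\sigma\to0$.

### 3.4 Inference Procedure

Theorem 2 suggests certifying $F_{\rm maj}$ directly from the logits. Let $\Lambda_j$ be a Lipschitz bound for $f_k-f_j$. Let $\beta_i$ be the $\alpha$-quantile of $\mathrm{Beta}(i,n+1-i)$, which is the Clopper-Pearson lower bound for $i$ successes in $n$ trials.

1. Use a pilot sample to choose a class $k$, and a rank $i_j\in\{1,\dots,n\}$ for each $j\ne k$.
2. Draw $n$ fresh noise vectors, and let $v_j$ be the $i_j$-th largest observed value of $f_k-f_j$.
3. Abstain if some $v_j\le0$. Otherwise return $k$ and
$$\hat R=\min_{j\ne k}\big\{\sigma\Phi^{-1}(\beta_{i_j})+v_j/\Lambda_j\big\}.$$

**Proposition 3.** *The probability of returning $\hat R>R^{\rm maj}_k(x)$ is at most $\alpha$.*

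This combines order statistics, as in Chiang et al. (2020), with isoperimetry and the intersection-union principle (Berger, 1982). It needs no union bound over classes or maps. With $i_j=n$ and all observed logit margins at least $v>0$, it certifies $\sigma\Phi^{-1}(\alpha^{1/n})+v/(\sqrt2L(f))$, where $L(f)$ is the Lipschitz constant of $f$. The RS radius and the Lipschitz radius add.

## 4 Numerical Illustration

The values below are evaluations of our formulas. We report no experiments on trained networks, which may lose much less than the worst case.

| Number of classes $c$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Price $\kappa_c$ | 0.43 | 0.62 | 1.03 | 1.39 |

For scale, the largest Clopper-Pearson radius with $n=10^4$ and $\alpha=10^{-3}$ is $3.20\sigma$. With a thousand classes, the correction is over 40% of this value.

Consider next two classes with smoothed probabilities $(0.75,0.25)$ under the selected map. LVM-RS reports $0.67\sigma$, of which Theorem 1 guarantees $0.24\sigma$. For $F_{\rm maj}$, Corollary 1 gives $0$, $0.97\sigma$ and $1.77\sigma$ when the margin has variance $0.25$, $0.05$ and $0.01$. In the last case, the bound $\sigma\Lambda\le1/8$ raises the radius to at least $3.2\sigma$. Neither guarantee dominates the other.

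## 5 Conclusion

Choosing the simplex map per input costs LVM-RS exactly $\sigma\kappa_c$ in the worst case, and subtracting this constant certifies the whole procedure. The margin certificates that need no correction are those dominated by pairwise majority. Among them, a clipped Gaussian ramp gives the exact tradeoff between Lipschitz constant, variance and margin. It remains to measure how close trained models come to these worst cases.

## References

M. Alfarra, A. Bibi, P. Torr, B. Ghanem. Data dependent randomized smoothing. *UAI*, 2022.

R. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 1982.

C. Borell. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.

P. Chiang, M. Curry, A. Abdelkader, A. Kumar, J. Dickerson, T. Goldstein. Detection as regression: certified object detection with median smoothing. *NeurIPS*, 2020.

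J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

A. Cullen, P. Montague, S. Liu, S. Erfani, B. Rubinstein. It's simplex! Disaggregating measures to improve certified robustness. *IEEE S&P*, 2024.

B. Delattre, A. Araujo, Q. Barthélemy, A. Allauzen. The Lipschitz-variance-margin tradeoff for enhanced randomized smoothing. *ICLR*, 2024.

B. Delattre, P. Caillon, Q. Barthélemy, E. Fagnou, A. Allauzen. Bridging the theoretical gap in randomized smoothing. *AISTATS*, 2025.

A. Kumar, A. Levine, S. Feizi, T. Goldstein. Certifying confidence via randomized smoothing. *NeurIPS*, 2020.

Z. Liang. Enhanced estimation techniques for certified radii in randomized smoothing. arXiv:2503.08801, 2025.

S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, M. Lécuyer. Adaptive randomized smoothing: certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.

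A. Martins, R. Astudillo. From softmax to sparsemax. *ICML*, 2016.

E. Rosenfeld, E. Winston, P. Ravikumar, Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. *ICML*, 2020.

D. Saari, J. Van Newenhizen. The problem of indeterminacy in approval, multiple, and truncated voting systems. *Public Choice*, 1988.

H. Salman, J. Li, I. Razenshteyn, P. Zhang, H. Zhang, S. Bubeck, G. Yang. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

Y. Tsuzuku, I. Sato, M. Sugiyama. Lipschitz-margin training. *NeurIPS*, 2018.

V. Voráček. Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. arXiv:2406.17830, 2024.

J. Zhang, N. Frank. Higher-order certified robustness for regression. arXiv:2607.05536, 2026.

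## A Proof of Theorem 1

For two maps $s,s'$, we write
$$D(z)=s_1(z)-s_2(z),\qquad D'(z)=s'_2(z)-s'_1(z).$$
Order preservation gives $D'\le0$ if $z_1\ge z_2$, and $D\le0$ if $z_2\ge z_1$. In particular $D+D'\le1$. It also gives $D'\le\frac12$ unless $z_2$ is the unique largest logit.

We use the following description of sparsemax at temperature $t$. Let $z_k$ be a largest logit and $\Delta_j=z_k-z_j$. Then $s_k$ is the unique solution $\xi$ of the first equation below, and the second equation gives the margins:
$$\sum_j(\xi-\Delta_j/t)_+=1,\qquad s_k-s_j=\min\{s_k,\Delta_j/t\}.\tag{1}$$

### A.1 Three Lemmas

For $m\in(0,1)$, let $\omega_m(q)=\frac12[\Phi^{-1}(q+m)-\Phi^{-1}(q)]$. This function decreases on $(0,\frac{1-m}2]$, because $(\Phi^{-1})'$ increases with the distance to $\frac12$. Hence $\kappa_c=\omega_{1/3}(\frac2{3c})$ increases with $c$.

**Lemma 1.** *Let $p\in\Delta^{c-1}$ and $q=\max_{j\ne k}p_j$. If $p_k-q\le m$ and $q\ge q_0$, where $0<q_0\le\frac{1-m}2$, then $\rho_k(p)\le\omega_m(q_0)$. In particular, $\rho_k(p)>\kappa_c$ implies $p_k-q>\frac13$.*

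*Proof.* If $q\le\frac{1-m}2$, then $\rho_k(p)\le\omega_m(q)\le\omega_m(q_0)$. Otherwise $p_k\le1-q<\frac{1+m}2$, so $\rho_k(p)\le\omega_m(\frac{1-m}2)\le\omega_m(q_0)$.

For the last claim, suppose that $p_k-q\le\frac13$. Then $1\le p_k+(c-1)q\le\frac13+cq$, and we may take $q_0=\frac2{3c}$. ∎

We say that $s$ is *sharper* than $s'$ if $s_k-s_j\ge s'_k-s'_j$ for all $j$, whenever $z_k$ is the unique largest logit.

**Lemma 2.** *If $s$ is sharper than $s'$, then $D+2D'\le1$. Hardmax is sharper than every map. Within the softmax family and within the sparsemax family, a lower temperature is sharper.*

*Proof.* If $z_1\ge z_2$, then $D'\le0$. If $z_2$ is the unique largest logit, then $D\le-D'$. In the remaining case, $D\le0$ and $D'\le\frac12$. Each case gives the inequality.

The claim on hardmax is clear. For softmax, $s_k-s_j=(1-e^{-\Delta_j/t})/\sum_ie^{-\Delta_i/t}$ is nonincreasing in $t$. For sparsemax, Eq. (1) shows that $s_k$, and then $s_k-s_j$, is nonincreasing in $t$. ∎

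**Lemma 3.** *Let $s=\mathrm{sparsemax}(\cdot/t)$ and $s'=\mathrm{softmax}$.*

*(A) If $z_2\ge z_1$, then*
$$D+2D'\le1\ \text{ for }t\le3.5,\qquad D+\tfrac32D'\le1\ \text{ for }t\le8,\qquad D+D'\le\tfrac23\ \text{ for }t\le12.$$
*The first two inequalities hold for all $z$.*

*(B) If $t\ge3.5$, then $s'_2\le\frac1{10}+\frac t2s_2$.*

*(C) If $D>\frac12$, then*
$$-D'\ge\frac{1-e^{-tD}}{1+e^{-t(2D-1)}+(c-2)e^{-tD}}.$$

*Proof.* (A) For $\Delta\ge0$ we have
$$\tanh(\Delta/2)\le\tfrac12+\tfrac\Delta7,\qquad\tanh(\Delta/2)\le\tfrac23+\tfrac\Delta{12}.$$
Indeed, $\tanh(\Delta/2)-\Delta/7$ peaks where $\tanh^2(\Delta/2)=5/7$, with value $0.491\ldots$. Likewise $\tanh(\Delta/2)-\Delta/12$ peaks where $\tanh^2(\Delta/2)=5/6$, with value $0.655\ldots$.

Each claim thus has the form $D+\mu D'\le\theta$, where $\mu/2\le\theta$, $\mu-\theta\le1$, and $\mu\tanh(\Delta/2)\le\theta+\Delta/t$ for all $\Delta\ge0$. If $z_2$ is not the unique largest logit, the claim follows from $D\le0$ and $D'\le\frac12$.

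Otherwise, let $\Delta_j=z_2-z_j$. Since $s'_2-s'_j=(s'_2+s'_j)\tanh(\Delta_j/2)$, we get
$$\Delta_j/t\ge\mu(s'_2-s'_j)-\theta\quad\text{for }j\ne2.$$
Put $\xi=\mu s'_2-\theta$. If $\xi>0$, then
$$\sum_j(\xi-\Delta_j/t)_+\le\xi+\mu\sum_{j\ne2}s'_j=\mu-\theta\le1.$$
So $s_2\ge\xi$ by Eq. (1), and this is also true if $\xi\le0$. Therefore $-D=\min\{s_2,\Delta_1/t\}\ge\mu D'-\theta$. When $z_1>z_2$, the first two inequalities follow from $D'\le0$.

(B) Add a constant to the logits so that $ts_j=(z_j)_+$ for all $j$, and put $v=ts_2$. The claim is trivial if $v\ge1.8$. Otherwise, $e^y\ge e\,y_+$ gives $\sum_{j\ne2}e^{z_j}\ge e(t-v)$, so
$$s'_2\le H(v):=\frac1{1+(3.5-v)e^{1-v}}.$$
We have $H(0)<\frac1{10}$, and $H'=H(1-H)\big(1+\frac1{3.5-v}\big)<\frac12$ on $[0,1.8]$.

(C) With the same normalization, $z_1=ts_1\ge tD$ and $z_1-z_2\ge tD$. Superadditivity of $e^y-1$ on $[0,\infty)$ gives $\sum_{j\ne1}e^{z_j}\le e^{t(1-s_1)}+c-2$. We substitute these bounds in
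$$-D'=\frac{1-e^{z_2-z_1}}{1+\sum_{j\ne1}e^{z_j-z_1}}.\qquad∎$$

### A.2 Two Classes Cannot Both Have a Large Radius

**Lemma 4.** *Let $z$ be a random logit vector, let $s,s'\in\mathcal S_{\rm LVM}$, and put $p=\mathbb E[s(z)]$ and $p'=\mathbb E[s'(z)]$. Then $\min\{\rho_1(p),\rho_2(p')\}\le\kappa_c$.*

*Proof.* Suppose that both values exceed $\kappa_c$. By Lemma 1,
$$M:=\mathbb E[D]>\tfrac13,\qquad M':=\mathbb E[D']>\tfrac13.\tag{2}$$
We may exchange the two maps together with the two classes. If one map is sharper than the other, Lemma 2 then contradicts Eq. (2). Otherwise, after rescaling $z$, we may assume that $s=\mathrm{sparsemax}(\cdot/t)$ and $s'=\mathrm{softmax}$. We consider five cases.

**Case 1:** $t\le3.5$. Lemma 3(A) gives $M+2M'\le1$, contradicting Eq. (2).

**Case 2:** $3.5<t\le12$ and $c\le4e^{2t/3}$. We show that $D+D'\le\frac23$ everywhere, which contradicts Eq. (2). By (A), only points with $z_1>z_2$ and $D=\frac23+\xi$, $0<\xi\le\frac13$, need attention. There, (C) gives
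$$-D'\ge\frac{0.9}{1+4.4e^{-3.5\xi}}\ge\xi,$$
because $\xi+4.4\,\xi e^{-3.5\xi}\le\frac13+\frac{4.4}{3.5e}<0.9$.

**Case 3:** $t>12$ and $c\le e^{t/2}$. We first show that $2D+D'\le1+2e^{-t/2}$ when $z_1>z_2$. This is clear if $D\le\frac12$. Otherwise put $\xi=2D-1$, so that $ce^{-tD}\le e^{-t\xi/2}$. Then (C) gives both
$$-D'\ge\frac{1-e^{-6}}3>\frac14\qquad\text{and}\qquad1+D'\le2e^{-t\xi/2}.$$
The first bound settles $\xi\le\frac14$. The second gives $2D+D'\le\xi+2e^{-t\xi/2}$. This convex function of $\xi$ is below $1$ at $\xi=\frac14$ and equals $1+2e^{-t/2}$ at $\xi=1$.

We next show that $2D+D'\le1-\frac1t$ when $z_2\ge z_1$. This is clear if $D'\le1-\frac1t$. Otherwise $s'_2>\frac{11}{12}$, so $z_2$ exceeds every other logit by more than $1$. Eq. (1) then gives $-D\ge\frac1t$, which suffices.

Since $\mathbb P(z_2\ge z_1)\ge M'>\frac13$, we obtain $2M+M'\le1+2e^{-t/2}-\frac1{3t}<1$, contradicting Eq. (2).

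In the last two cases we use (B). Together with $p'_2>\frac13$, it gives
$$p_2>\frac7{15t}.\tag{3}$$

**Case 4:** $3.5<t\le8$ and $c>4e^{2t/3}$, so that $c>40$. By (A) and Eq. (2), $M<\frac12$. Lemma 1 and Eq. (3) give the contradiction
$$2\rho_1(p)\le2\omega_{1/2}\big(\tfrac7{120}\big)<1.72<1.74<2\kappa_{40}\le2\kappa_c.$$

**Case 5:** either $8<t\le12$ and $c>4e^{2t/3}$, or $t>12$ and $c>e^{t/2}$. In both situations $c>400$ and $t<2\log c$. Let $q=7/(30\log c)<0.039$ and $u=-\Phi^{-1}(q)>1.76$. We have $p_2>q$ and $M\le1-M'<\frac23$, so Lemma 1 gives
$$2\rho_1(p)\le\Phi^{-1}(\tfrac23+q)+u<u+0.55.$$

The ratio $\Phi(-y-1)/\Phi(-y)^2$ exceeds $\frac32$ at $y=1.76$. It increases from there on, since the Gaussian hazard rate $h$ satisfies $h(y+1)<y+1+\frac1{y+1}<2y<2h(y)$. Hence, using $c>400$,
$$\Phi(-u-1)\ge\tfrac32q^2=\frac{49}{600\log^2c}\ge\frac2{3c}.$$
It follows that $2\kappa_c\ge\Phi^{-1}(\frac13)+u+1>u+0.56>2\rho_1(p)$, a contradiction. ∎

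### A.3 Proof of Part (i)

Let $x'$ lie in the stated ball. By Proposition 1, $R^s_k(x')>\sigma\kappa_c$. The pair selected at $x'$ therefore also has a radius above $\sigma\kappa_c$. By Lemma 4, applied to $z=f(x'+\delta)$ after relabeling the classes, the class of this pair must be $k$. ∎

### A.4 Proof of Part (ii)

It suffices to take $d=1$, since $f$ may ignore the other coordinates. Let $s\in\mathcal S$ be a softmax or a sparsemax, and put
$$w^{(1)}=\frac{(2,2,1,\dots,1)}{c+2},\qquad w^{(j)}=\frac{e_2+e_j}2\quad(2\le j\le c).$$
Coordinate $j$ is a largest coordinate of $w^{(j)}$, and the range of $s$ contains the relative interior of the simplex. For $\eta>0$, we can therefore choose logits $z^{(j)}$ with a unique maximum at $j$ and $\|s(z^{(j)})-w^{(j)}\|\le\eta$.

Set $f=z^{(1)}$ on $(0,\infty)$. Cut $(-\infty,0]$ into intervals of length $\eta$, and assign them the values $z^{(2)},\dots,z^{(c)}$ cyclically. Remove the jumps by interpolating linearly on a fraction $\eta$ of each interval. The resulting $f$ is Lipschitz.

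The total variation of the density of $x+\delta$ does not depend on $x$. So the $c-1$ families of intervals have equal probabilities up to $O(\eta)$, and the interpolation zones have probability $O(\eta)$, uniformly in $x$. Write $a=\Phi(x/\sigma)$. As $\eta\to0$, the smoothed outputs of hardmax and of $s$ converge uniformly to
$$P(a)=\Big(a,\frac{1-a}{c-1},\dots,\frac{1-a}{c-1}\Big),\qquad Q(a)=a\,w^{(1)}+(1-a)\frac{(0,c,1,\dots,1)}{2c-2}.$$
At $a_0=\frac13+\frac2{3c}$, direct computation gives
$$P(a_0)=\tfrac13e_1+\tfrac2{3c}\mathbf 1,\qquad Q(a_0)=\tfrac13e_2+\tfrac2{3c}\mathbf 1.$$
Thus $\rho_1(P(a_0))=\rho_2(Q(a_0))=\kappa_c$.

The value $\rho_1(P(a))$ strictly increases with $a$. We claim that $\rho_2(Q(a))$ strictly increases as $a$ goes down from $a_0$ to $0$. If $c\ne3$, then $Q_2$ increases and no other coordinate does. If $c=3$, the runner-up $Q_3$ moves from $\frac29$ to $\frac14$, while $Q_2$ increases seven times as fast. This suffices, because $(\Phi^{-1})'$ is at least $2.5$ everywhere and at most $3.4$ on $[\frac29,\frac14]$.

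The functions $\rho_k$ are continuous from the compact simplex to $[-\infty,\infty]$. For small $\eta$, we therefore have $R_{\mathcal S}\ge\sigma\kappa_c-\epsilon$ everywhere. Moreover, class 1 has a radius above $\sigma\kappa_c$ far to the right, and class 2 has one far to the left. By part (i), $F_{\mathcal S}$ takes both values. ∎

## B Proof of Theorem 2

The first lemma is the classical rearrangement form of Gaussian isoperimetry.

**Lemma 5.** *Let $(\nu,\Lambda)$ be admissible, and suppose that $u=[\sigma\Phi^{-1}(\nu((0,1]))]_+$ is finite. There is a nondecreasing $\Lambda$-Lipschitz function $\varphi:\mathbb R\to[0,1]$, vanishing on $(-\infty,0]$, such that $\varphi(u+\sigma N)$ has law $\nu_+$.*

*Proof.* Let $D$ realize $(\nu,\Lambda)$, and let $q(y)$ be the lower quantile of $\nu_+$ at level $\Phi(y/\sigma)$. Then $q(\sigma N)$ has law $\nu_+$. Proposition 2, applied to $\{D_+\le q(y)\}$, gives $q(y+\epsilon)\le q(y)+\Lambda\epsilon$. Since $\nu_+(\{0\})\ge\Phi(-u/\sigma)$, we have $q(-u)=0$. Take $\varphi(y)=q(y-u)$. ∎

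The second lemma builds logits on which sparsemax responds to class 1 and barely to class 2, while softmax does the opposite. Sparsemax at a high temperature ignores moderate gaps. Softmax ignores even a large gap when enough classes share second place.

**Lemma 6.** *Let $\varphi$ be as in Lemma 5, let $\eta\in(0,1)$, and put $\varphi_\eta(y)=(1-\eta)\varphi(y-\eta)$. There exist $c$, $t$ and $f:\mathbb R\to\mathbb R^c$ with the following property. All margins $D_{1j}$ of $\mathrm{sparsemax}(\cdot/t)$ and all margins $D'_{2j}$ of softmax are $\Lambda$-Lipschitz, and for every $y$,*
$$|D_{1j}(y)-\varphi_\eta(y)|\le2\eta,\qquad|D'_{2j}(y)-\varphi_\eta(-y)|\le2\eta.$$

*Proof.* Choose an integer $m\ge\max\{2,1/\eta,1/(\eta\Lambda)\}$, then $t=2(m+1)/\eta^2$, then an integer $c\ge te^t/\eta$. Put
$$\chi=\sum_{j>m}e_j,\qquad W=m+\frac{c-m}c,\qquad\ell(v)=\log\Big(1+\frac{Wv}{1-v}\Big).$$
Define
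$$f(y)=\begin{cases}t\,\varphi_\eta(y)\,e_1,&y\ge\eta,\\-\theta(y)\,\chi,&|y|\le\eta,\\\ell(\varphi_\eta(-y))\,e_2-(\log c)\,\chi,&y\le-\eta,\end{cases}$$
where $\theta$, chosen below, decreases from $\log c$ to $0$. The formulas agree at $\pm\eta$, so it suffices to check each zone.

**Right zone.** Let $v=\varphi_\eta(y)$. Sparsemax returns $ve_1+(1-v)\mathbf 1/c$, so $D_{1j}=v$. For softmax, $D'_{2j}=0$ if $j\ge3$, and
$$D'_{21}=-\frac{e^{tv}-1}{e^{tv}+c-1}.$$
This vanishes at $v=0$, and its derivative in $v$ is at most $te^t/c\le\eta$ in absolute value.

**Middle zone.** The margins vanish for $j\le m$. For $j>m$,
$$D_{1j}=\min\Big\{\frac\theta t,\frac1m\Big\},\qquad D'_{2j}=\frac{1-e^{-\theta}}{m+(c-m)e^{-\theta}}.$$
Both are continuous and nondecreasing in $\theta$, with values in $[0,1/m]$. Their sum is strictly increasing, so we can choose $\theta(y)$ to make this sum affine in $y$. Each term then has Lipschitz constant at most $1/(m\eta)\le\Lambda$.

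**Left zone.** Let $v=\varphi_\eta(-y)\le1-\eta$ and $\pi=\mathrm{softmax}(-(\log c)\chi)$. Softmax returns $ve_2+(1-v)\pi$, so
$$D'_{2j}=v+(1-v)(\pi_2-\pi_j),\qquad0\le\pi_2-\pi_j\le1/m.$$
This margin is $1$-Lipschitz in $v$ and within $\eta$ of $v$. For sparsemax, $D_{1j}\in[0,1/m]$ at $v=0$. Sparsemax is $1$-Lipschitz, and
$$\ell'(v)=\frac W{(1-v)(1-v+Wv)}\le\frac{m+1}\eta.$$
So $D_{1j}$ has Lipschitz constant at most $\sqrt2(m+1)/(\eta t)\le\eta$ in $v$, and $|D_{1j}|\le2\eta$.

In both outer zones $v$ is $\Lambda$-Lipschitz in $y$, which completes the proof. ∎

*Proof of Theorem 2.* (b)⇒(c). For an order-preserving map, $D^s_{kj}>0$ implies $f_k>f_j$. Any positive issued radius is therefore at most $R^{\rm maj}_k(x)$.

(c)⇒(a). The classifier $F_{\rm maj}$ takes only one value at each point.

(a)⇒(b). Suppose that $\psi(\nu,\Lambda)>u$, with $u$ as in Lemma 5, and apply Lemma 6. As $\eta\to0$, $\varphi_\eta\to\varphi$ almost everywhere. Hence the laws of $D_{1j}(u+\delta)$ and $D'_{2j}(-u+\delta)$ converge weakly to $\nu_+$, whichever index $j$ is chosen for each $\eta$.

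We have $\psi(\nu_+,\Lambda)\ge\psi(\nu,\Lambda)>u$, and $\psi$ is lower semicontinuous. For small $\eta$, sparsemax therefore issues to class 1 a radius above $u$ at the point $u$. Likewise, softmax issues to class 2 a radius above $u$ at the point $-u$. Both balls contain $0$, so $\psi$ is not sound. ∎

**Remark 1.** For any fixed $c\ge2$, take $f(y)=y_+e_1+(-y)_+e_2$. For $k=1,2$, consider the order-preserving map $z\mapsto ve_k+(1-v)\mathbf 1/c$ with $v=\varphi(z_k-\max_{j\ne k}z_j)$. The margins of classes 1 and 2 under these two maps are exactly $\varphi(y)$ and $\varphi(-y)$, and the same argument gives (b).

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The function $R_\star$ is nondecreasing in $M$ and nonincreasing in $V$. Passing from $\nu$ to $\nu_+$ does not lower the mean or raise the variance, so it does not lower $R_\star$. Lower semicontinuity follows by compactness, since the moments of $Y_{u,b}$ are continuous in $(u,b)$. Thus $R_\star$ is a margin certificate.

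For soundness, we check condition (b) of Theorem 2. Let $\nu$ have mean $M$ and variance $V$, and let $u$ be as in Lemma 5. We may assume that $u<\infty$, and that $M>0$, since otherwise $b=0$ gives $R_\star=0$.

Choose $\lambda\in(0,1]$ so that $X=\lambda\varphi(u+\sigma N)$ has mean $M$. Then $\mathbb V[X]\le V$ and $0\le X\le Y_{u,1}$. By continuity, there is $b\in[0,1]$ such that $Y=Y_{u,b}$ has mean $M$. We always have $Y\le b$, with equality wherever $X>Y$. Consequently
$$X^2-Y^2\ge2Y(X-Y)\ge2b(X-Y).$$
Taking expectations gives $\mathbb V[Y]\le\mathbb V[X]\le V$. Hence $R_\star(M,V,\Lambda)\le u$, as required.

For optimality, let $\psi(M,V,\Lambda)$ be another sound certificate with the stated monotonicity. Let $(u,b)$ be feasible in the definition of $R_\star(M,V,\Lambda)$. The law of $Y_{u,b}$ is admissible with bound $\Lambda$, and $\mathbb P(Y_{u,b}>0)\le\Phi(u/\sigma)$. By Theorem 2,
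$$\psi(M,V,\Lambda)\le\psi(\mathbb E[Y_{u,b}],\mathbb V[Y_{u,b}],\Lambda)\le u.$$
We conclude by taking the infimum over feasible pairs. ∎

*Proof of Corollary 1.* For $\Lambda=\infty$, the variable $Y_{u,b}$ is $b$ times a Bernoulli variable with parameter $a=\Phi(u/\sigma)$. The smallest allowed $b$ is $M/a$. Feasibility therefore means $M/a\le1$ and $M^2(1-a)/a\le V$, which gives the first formula.

For any $\Lambda$ and any feasible pair, Cantelli's inequality gives
$$\frac{(M-\tau)^2}{(M-\tau)^2+V}\le\mathbb P(Y_{u,b}>\tau)\le\Phi\Big(\frac{u-\tau/\Lambda}\sigma\Big).$$
Solving for $u$ gives the second formula. ∎

## D Proof of Proposition 3

Condition on the pilot sample, and let $j$ attain the minimum in $R^{\rm maj}_k(x)$. This index does not depend on the fresh sample. Put $g=f_k-f_j$.

Represent the $n$ observed values of $g$ as the quantile function of $g(x+\delta)$ applied to independent uniform variables. Let $U$ be the $i_j$-th largest of these variables. The set $A=\{g\ge v_j\}$ has probability at least $1-U$ under the law of $x+\delta$, and $1-U\sim\mathrm{Beta}(i_j,n+1-i_j)$. So $A$ has probability at least $\beta_{i_j}$, except on an event of probability at most $\alpha$.

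If the procedure does not abstain, then $v_j>0$. In that case $g>0$ on $A$ and on its open $(v_j/\Lambda_j)$-neighborhood. Outside the exceptional event, Proposition 2 gives
$$R^{\rm maj}_k(x)=\sigma\Phi^{-1}\big(\mathbb P(g(x+\delta)>0)\big)\ge\sigma\Phi^{-1}(\beta_{i_j})+v_j/\Lambda_j\ge\hat R.\qquad∎$$
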